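\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mf}{\mathcal{M}_{\mathrm{free}}}
\newcommand{\Mc}{\mathcal{M}_{\mathrm{const}}}

\title{Optimal approximation rates for smooth mixtures of regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many components a mixture of normal regressions needs in order to approximate a multivariate conditional density within a given Kullback--Leibler distance. The target may have any order of smoothness, polynomial tails, zeros and jumps. Upper and lower bounds agree up to constants for three specifications: unrestricted mixing probabilities, multinomial logit with linear indices, and constant mixing probabilities with flexible means and variances. For logit with polynomial indices of a fixed degree they agree up to one logarithmic factor. Quadratic indices need polynomially fewer components than linear ones in an explicit range of parameters, and no higher degree improves the exponent. Constant mixing probabilities cost exactly one logarithmic factor. Under the conditions of Norets (2010), his rate exponents are replaced by the optimal ones. Under the smoothness conditions of Norets and Pati (2017), both the logarithmic losses and the assumption of exponential tails are removed.
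\end{abstract}

\section{Introduction}

This paper studies the number of components required by finite smooth mixtures of normal regressions, a class of the mixtures of experts of \citet{Jacobs91}. For a response $y\in\R^d$ and covariates $x\in X\subset\R^{d_x}$, such a model is
\begin{equation}\label{eq:model}
p(y|x)=\sum_{j=1}^m\alpha_j(x)\,\phi(y,\mu_j(x),\sigma_j(x)).
\end{equation}
Here $(\alpha_j(x))_j$ is a probability vector and $\phi(\cdot,\mu,\sigma)$ is the $N(\mu,\sigma^2I)$ density. If $(y,x)$ has distribution $F$ with conditional density $f$, the error of the model is the Kullback--Leibler (KL) distance
\[
\dKL(f,p)=\int\log\frac{f(y|x)}{p(y|x)}\,F(dy,dx).
\]

\citet{Norets10} proved that this error can be driven to zero for large nonparametric classes of $F$ and for several specifications of (\ref{eq:model}). With $q>2$ moments and an integrability condition on the gradient of $\log f$, he obtained the rates
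\begin{equation}\label{eq:old}
m^{-1/\kappa_0}\quad\text{and}\quad m^{-1/(d_x+\kappa_0)}\qquad\text{for any }\kappa_0>d\,[2+1/(q-2)].
\end{equation}
The first is for unrestricted mixing probabilities and the second for logit with linear indices. By comparing upper bounds, he suggested that polynomial terms in the logit save components, and that flexible mixing probabilities do better than flexible means.

The best rate for conditional densities that I know of comes from \citet{NoretsPati17}, who build on \citet{Rousseau10}, \citet{Kruijer10} and \citet{Shen13}. For targets of smoothness $s$ with exponentially decaying tails, it is $m^{-2s/(d+d_x)}$ times a power of $\log m$. Under moment conditions, (\ref{eq:old}) remains in use; see \citet{Ishtiaque26}. \citet{JiangTanner99} and \citet{Mendes11} give rates for exponential family targets, and \citet{Nguyen20} prove denseness in Lebesgue spaces. \citet{He26} compare linear and quadratic gates in regression. Without covariates, \citet{Nguyen26} shows that second moments are necessary for KL approximation, and \citet{Ma24} obtain upper and lower bounds for targets that are themselves normal mixtures. I am not aware of matching lower bounds for nonparametric classes of conditional densities, and without them the specifications cannot be ranked.

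The main results are collected below. The entries are the orders of the smallest $m$ that guarantees $\dKL\le\eps$ over the class in Assumption~\ref{ass:main}. The quantities $N_d$ and $N_{d+d_x}$ are given explicitly in (\ref{eq:N}).
\begin{center}
\begin{tabular}{lll}
\hline
Mixing probabilities & Number of components & Proposition\\
\hline
unrestricted & $N_d$ & \ref{prp:free}\\
logit, fixed degree $\ge2$ & between $N_{d+d_x}/\log(1/\eps)$ and $N_{d+d_x}$ & \ref{prp:poly}\\
logit, linear & $\eps^{-d_x/\theta}N_d$ & \ref{prp:lin}\\
constant (flexible means, variances) & $N_d\log(1/\eps)$ & \ref{prp:const}\\
\hline
\end{tabular}
\end{center}
For instance, take $d=1$, $d_x=2$, $q=5/2$ and the parameters that correspond to the conditions of \citet{Norets10}. The bounds (\ref{eq:old}) call for more than $\eps^{-4}$ and $\eps^{-6}$ components. The true orders are $\eps^{-6/5}$ and $\eps^{-16/5}$, and quadratic indices reduce the latter to at most $\eps^{-3}$. None of the lower bounds restricts the size of the model parameters.

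Sections~\ref{sec:free}--\ref{sec:const} treat the four specifications in turn. Section~\ref{sec:comp} derives improved rates under the conditions of the two closest papers, and Section~\ref{sec:disc} discusses what is left open.

\section{Unrestricted mixing probabilities}\label{sec:free}

Let $X=[0,1]^{d_x}$ with $d_x\ge1$, $\Omega=\R^d\times X$, $D=d+d_x$ and $z=(y,x)$, and write $f(z)=f(y|x)$. Until Section~\ref{sec:comp}, $x$ is uniform on $X$. The upper bounds then also hold for any bounded density of $x$, and the lower bounds for any density bounded away from zero. The maximum norm is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $B(z,\rho)=\{z':|z'-z|<\rho\}$ is the cube of radius $\rho$. For a multi-index, $|\nu|$ is its order.

Fix $s>0$. For $g\ge0$ on $\Omega$ and $g(z)>0$, let $\ell_g(z)$ be the supremum of those $\rho\in(0,1]$ for which there is a polynomial $P$ of degree less than $s$ with
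\begin{equation}\label{eq:ell}
\frac12\le\frac{g(z')}{g(z)}\le2,\qquad
\Bigl|\frac{g(z')}{g(z)}-P(z')\Bigr|\le\Bigl(\frac{|z'-z|}{\rho}\Bigr)^s,\qquad z'\in B(z,\rho)\cap\Omega.
\end{equation}
Put $\ell_g(z)=0$ if $g(z)=0$ or no $\rho$ qualifies. Thus $\ell_g(z)$ is the distance over which $g$ is smooth relative to its value at $z$. It is a relative version of the maximal functions in \citet{DeVore84}. For fixed $\rho$, the points at which (\ref{eq:ell}) can be met form a closed set, so $\ell_g$ is measurable.

\begin{assumption}\label{ass:main}
Let $0<\theta\le2s$, $q\ge2$, $0\le a<q$, $d_0\in\{1,\dots,d\}$ and $w(y)=(1+\max_{i\le d_0}|y_i|)^a$. With the convention $0\cdot\infty=0$,
\begin{equation}\label{eq:I}
I(f)=\int_\Omega\bigl[\,|y|^q+w(y)\,\ell_f(z)^{-\theta}\bigr]f(z)\,dz\le M.
\end{equation}
\end{assumption}

The exponent $\theta$ limits the probability of regions where $f$ is rough, and $a$ measures how much smoother $f$ has to be in the tails. The conditions of \citet{Norets10} correspond to $s=\theta=d_0=1$ and $a=q-2$. Those of \citet{NoretsPati17} correspond to $\theta=2s$.

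Throughout, $M$ is fixed and exceeds a constant determined by the other parameters, and $\eps$ is sufficiently small. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. The symbol $\asymp$ denotes equality up to such constants. For $e\in\{d,D\}$ define
\begin{equation}\label{eq:N}
N_e=N_e(\eps)=\int_{|y|\le\eps^{-1/q}}[\eps w(y)]^{-e/\theta}dy,\qquad
\kappa_e=\frac e\theta+\frac{d-\min\{d_0,ae/\theta\}}q.
\end{equation}
Integration gives $N_e\asymp\eps^{-\kappa_e}$, except that $N_e\asymp\eps^{-\kappa_e}\log(1/\eps)$ when $ae=\theta d_0$. In particular, multiplying $\eps$ by a constant does not change the order of $N_e$.

For a class of models $\M$, let $m(\eps,\M)$ be the least $m$ such that every $f$ satisfying Assumption~\ref{ass:main} has $\dKL(f,p)\le\eps$ for some $p\in\M$ with at most $m$ components. Let $\Mf$ consist of the models (\ref{eq:model}) with arbitrary measurable $\alpha_j(x)$ and constant $\mu_j,\sigma_j$.

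\begin{proposition}\label{prp:free}
$m(\eps,\Mf)\asymp N_d$. The lower bound persists when the means and the covariance matrices are arbitrary measurable functions of $x$.
\end{proposition}

Proofs are in the Appendix. To see where $N_d$ comes from, note that (\ref{eq:I}) allows probability $\eps$ to be spread over the region $|y|\le\eps^{-1/q}$ in separated bumps of radius $[\eps w(y)]^{1/\theta}$. There is room for about $N_d$ bumps. A unimodal component cannot serve two of them without putting comparable mass in the gap between them.

\begin{example}
Let $f(\cdot|x)$ be a Student density whose location and log scale are smooth on $X$. Every derivative of $f$ is bounded by a multiple of $f$, so $\ell_f\ge c$. Hence $I(f)<\infty$ for all $s,\theta,a$, provided $q$ is smaller than the number of degrees of freedom.
\end{example}

\begin{example}
Let $f(\cdot|x)$ be uniform on $[0,b(x)]$, with $b$ smooth and positive on $X$. On the support, $\ell_f\ge c\min\{y,b(x)-y\}$. Hence $I(f)<\infty$ whenever $\theta<1$, although $f$ has jumps and a moving support.
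\end{example}

\subsection{Approximation error bounds}

All the upper bounds in the paper come from the next result. It also covers $d_x=0$, where $\Omega=\R^d$ and the factors in $x$ are absent.

\begin{proposition}\label{prp:dict}
There are finite families $\mathcal D_1,\mathcal D_2$ of functions $\phi(y,\mu,\sigma)\phi(x,\mu',\tau)$, depending on $\eps$ but not on $f$, with the following properties.
\begin{enumerate}
\item[(i)] $\mathcal D_1$ has at most $C\eps^{-d_x/\theta}N_d$ members. They share one value of $\tau$ and involve at most $CN_d$ distinct factors $\phi(y,\mu,\sigma)$.
\item[(ii)] $\mathcal D_2$ has at most $CN_D$ members.
\item[(iii)] For either family and every conditional density with $I(f)<\infty$, there is a nonnegative combination $G$ of its members such that $p(y|x)=G(y,x)/\int G(y',x)dy'$ satisfies $\dKL(f,p)\le C\eps I(f)$.
\end{enumerate}
Neither $C$ nor the admissible range of $\eps$ depends on $M$.
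\end{proposition}

The passage from a joint normal mixture to a conditional model is as in \citet{NoretsPati17}. A lattice of normals with a single variance has to be refined logarithmically as the accuracy increases. To avoid this, I use several scales and spend more normals on each term at the coarse scales, where there are few terms. \citet{Hangelbroek10} use such an allocation for signed combinations of Gaussians, and \citet{Naulet16} show the value of several scales under weak tail conditions. The additional difficulty here is that all coefficients must be nonnegative. It is resolved by an increasing sequence of approximations to $f$ from below (Lemma~\ref{lm:local}).

\section{Polynomial indices in logit}\label{sec:poly}

Let $\M_n$ consist of the models with constant $\mu_j,\sigma_j$ and
\[
\alpha_j(x)=\exp\{Q_j(x)\}\Big/\sum_k\exp\{Q_k(x)\},
\]
where the $Q_j$ are polynomials of degree at most $n$. If the degree may grow with $m$, then $CN_d$ components suffice. Indeed, the mixing probabilities supplied by Proposition~\ref{prp:dict} are positive and continuous, so their logarithms are uniform limits of polynomials, as in Section~3 of \citet{Norets10}. For a fixed degree the answer is different.

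\begin{proposition}\label{prp:poly}
For every fixed $n\ge2$,
\[
c\,N_D/\log(1/\eps)\le m(\eps,\M_n)\le C\,N_D.
\]
The lower bound persists when the means are polynomials of degree at most $n$ and the covariance matrices are arbitrary measurable functions of $x$.
\end{proposition}

Quadratic indices therefore attain the best exponent available to any fixed degree. The construction uses only indices of the form $a_j+b_j'x-c_j\|x\|^2$, which have one more parameter per component than linear ones.

\section{Linear indices in logit}\label{sec:lin}

\begin{proposition}\label{prp:lin}
$m(\eps,\M_1)\asymp\eps^{-d_x/\theta}N_d$. The lower bound persists when the means are affine in $x$ and the covariance matrices are arbitrary constants.
\end{proposition}

The number of components is a product: the finest resolution in $x$ needed anywhere is paid for at every value of $y$. The reason is that with linear indices all the functions $\log\alpha_j$ have the same Hessian. If the center of the distribution forces some mixing probabilities to be concentrated on small sets of $x$, those serving the tails are concentrated as well. This happens even when the tails do not depend on $x$. Quadratic indices let each component choose its own resolution.

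\begin{corollary}
$m(\eps,\M_1)/m(\eps,\M_2)=\eps^{-\delta+o(1)}$, where
\[
\delta=\bigl[\min\{d_0,aD/\theta\}-\min\{d_0,ad/\theta\}\bigr]/q.
\]
Thus quadratic indices save a power of $1/\eps$ if and only if $0<a<\theta d_0/d$.
\end{corollary}

\begin{proof}
By Propositions~\ref{prp:poly} and~\ref{prp:lin}, $\delta=d_x/\theta+\kappa_d-\kappa_D$.
\end{proof}

\section{Constant mixing probabilities}\label{sec:const}

Let $\Mc$ consist of the models in which the $\alpha_j$ are constants, while the coordinates of $\mu_j(x)$ and $\log\sigma_j(x)$ are polynomials of any degree. \citet{Norets10} treated constant mixing probabilities for $d=1$ by means of conditional quantiles, and asked about multivariate responses. With unequal probabilities and flexible variances, quantiles are not needed and $d$ can be arbitrary.

\begin{proposition}\label{prp:const}
$m(\eps,\Mc)\asymp N_d\log(1/\eps)$. The lower bound persists when the means and the covariance matrices are arbitrary measurable functions of $x$.
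\end{proposition}

So flexible mixing probabilities do need fewer components than flexible means and variances, but only by a logarithmic factor. As $x$ varies, the probability of the rough part of $f(\cdot|x)$ can range over about $\log(1/\eps)$ orders of magnitude. Each of them needs its own supply of about $N_d$ weights. Conversely, one geometric sequence of weights serves all targets. A related geometric splitting is used by \citet{Li21} to construct couplings.

\section{Comparison with Norets (2010) and Norets and Pati (2017)}\label{sec:comp}

Corollary~2.1(iii) of \citet{Norets10} allows any distribution of $x$. It assumes that $f$ is positive and continuously differentiable in $y\in\R^d$. After relabeling the coordinates, its other conditions imply that for some $q>2$, $r>0$ and $M$,
\begin{equation}\label{eq:norets}
\int\Bigl[|y|^q+(1+|y_1|)^{q-2}\sup_{|y'-y|\le r}\|\nabla_{y}\log f(y'|x)\|\Bigr]F(dy,dx)\le M.
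\end{equation}
His Corollary~4.1(ii) takes $X=[0,1]^{d_x}$ and continuous differentiability in $(y,x)$. Its conditions imply the \emph{joint version} of (\ref{eq:norets}), in which the gradient and the supremum refer to both variables.

\begin{corollary}\label{crl:norets}
Let $\kappa=d+[d-\min\{1,(q-2)d\}]/q$, and let the distribution of $x$ be arbitrary.
\begin{enumerate}
\item[(i)] Under (\ref{eq:norets}), some $p\in\Mf$ with at most $m$ components has $\dKL(f,p)\le Cm^{-1/\kappa}$.
\item[(ii)] Under the joint version, some $p\in\M_1$ with at most $m$ components has $\dKL(f,p)\le Cm^{-1/(d_x+\kappa)}$.
\item[(iii)] For large $M$, neither bound holds uniformly over these $F$ with a smaller number in place of $\kappa$.
\end{enumerate}
In (i) and (ii), $m$ is sufficiently large, and it is replaced by $m/\log m$ in the bounds if $(q-2)d=1$.
\end{corollary}

One always has $\kappa<3d/2$, whereas $\kappa_0>2d$ in (\ref{eq:old}) and $\kappa_0\to\infty$ as $q\downarrow2$. For $d=1$, $\kappa=\max\{1,3/q\}$.

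\citet{NoretsPati17} take a bounded density of $x$ on $[0,1]^{d_x}$. Let $\underline s$ be the largest integer below $s$. Their smoothness conditions imply that $|\partial^\nu f(z')-\partial^\nu f(z)|\le L(z)|z'-z|^{s-\underline s}$ for $|\nu|=\underline s$ and $|z'-z|\le1$, and that for some $\epsilon_0>0$,
\begin{equation}\label{eq:NP}
\int_\Omega V^{2s+\epsilon_0}f\,dz<\infty,\qquad
V=1+\max_{1\le|\nu|\le\underline s}|\partial^\nu f/f|^{1/|\nu|}+(L/f)^{1/s}.
\end{equation}
They also assume exponentially decaying tails. The proof of their Theorem~3.1 then yields a model in $\M_1$ with error $m^{-2s/D}$ times a power of $\log m$.

\begin{corollary}
Keep these conditions, but replace the tail assumption by $\int_\Omega|y|^qf\,dz<\infty$ for one $q>\max\{2,\,2s(2s+\epsilon_0)/\epsilon_0\}$. Then some $p\in\M_1$ with at most $m$ components has $\dKL(f,p)=O(m^{-2s/D})$.
\end{corollary}

\begin{proof}
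Taylor's formula at $z$ gives $\ell_f\ge c/V$. Take $\theta=2s$, $d_0=d$ and $a=q\epsilon_0/(2s+\epsilon_0)$, so that $\theta<a<q$. H\"older's inequality and (\ref{eq:NP}) give $I(f)<\infty$. Since $N_d\asymp\eps^{-d/(2s)}$, Proposition~\ref{prp:lin} gives the claim.
\end{proof}

\section{Discussion}\label{sec:disc}

The results rank the specifications by the number of components. First, linear indices attain the best exponent among logit models of fixed degree when $a=0$ or $a\ge\theta d_0/d$. Between these cases, one quadratic term per component gives a polynomial saving. Second, linear means do not compensate for linear indices. Third, constant mixing probabilities lose only a logarithmic factor, although the degrees of the polynomials in $\Mc$ are not controlled.

Several limitations should be noted. I have not determined whether the logarithm in Proposition~\ref{prp:poly} can be removed. The lower bounds concern the worst target in a class, and a particular target may be much easier. The upper bounds let the components have different variances, whereas the constructions of \citet{Norets10} and \citet{NoretsPati17} use at most two values. Finally, estimation error is not considered.

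\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

The proofs use four lemmas, which are stated and proved at the end. Write $T=\eps^{-1/q}$. In any dimension, let $\varphi$ be the standard normal density, and let $\chi$ be the probability density proportional to $\prod_i\exp\{-1/(1-z_i^2)\}$ on $B(0,1)$ and zero elsewhere. Put $\xi=\chi/\sum_i\chi(\cdot-i)$, where $i$ runs over the integer lattice. The translates $\xi(\cdot-i)$ sum to one, and $\xi(0)=1$. The function $U=\chi$ satisfies
\begin{equation}\label{eq:flat}
0\le U\le C,\qquad|\partial^\nu U|\le C_{\nu,\eta}U^{1-\eta}\quad\text{for all }\nu\text{ and }0<\eta<1,
\end{equation}
because each derivative is $\chi$ times a polynomial in the $z_i$ and $1/(1-z_i^2)$. The property is preserved by products. It holds uniformly for sums of any subfamily of the $\xi(\cdot-i)$, since these have bounded overlap.

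For $g,G\ge0$ let $\Phi(g,G)=g\log(g/G)-g+G\ge0$ and $\mathcal K(g,G)=\int_\Omega\Phi(g,G)dz$. By the log-sum inequality, $\Phi$ is subadditive in the pair $(g,G)$. Also,
\begin{equation}\label{eq:Phi}
\Phi(g,G)\le(g-G')^2/G'+(G-G')\qquad\text{for }0<G'\le G.
\end{equation}
Finally, put $H_x^2=\int(\sqrt f-\sqrt p)^2dy$ and $H^2=\int_XH_x^2dx$. Recall that $H^2\le\dKL(f,p)$.

\begin{proof}[Proof of Proposition~\ref{prp:free}]
For the upper bound, use $\mathcal D_1$ in Proposition~\ref{prp:dict} and merge the components that have the same factor in $y$.

All the lower bounds use the following cubes in $\R^d$. Let $e_1$ be the first unit vector.
\begin{itemize}
\item The \emph{central cube} is $A_0=B(0,1)$.
\item The \emph{marker cubes} are $B(8je_1,1)$, $1\le j\le8^{d_x}$. Match them with the residue classes of $\Z^{d_x}$ modulo $8$, and let $A_i'$ be the cube matched with the class of $i$.
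\item For each $v\in\{0,\dots,\lfloor T\rfloor\}^d$, let $\delta$ be the largest power of $1/2$ not exceeding $[\eps w(v)]^{1/\theta}$. Cut the cube of side one centered at $v+(8^{d_x+1}+5)e_1$ into cubes of side $8\delta$, and take the concentric open cubes of radius $\delta$. List all these \emph{small cubes} as $A_1,\dots,A_N$, with radii $\delta_1,\dots,\delta_N$.
\end{itemize}
The fourfold concentric dilates of all these cubes are disjoint. With $\tau=\eps^{1/\theta}$, and because $a<q$,
\begin{equation}\label{eq:cubes}
N\asymp N_d,\qquad\sum_k\delta_k^{-d_x}\asymp N_D,\qquad\tau/2\le\delta_k\le\eps^c,\qquad
|y|^q+w(y)\delta_k^{-\theta}\le C/\eps\ \text{ on }A_k.
\end{equation}
Let $\psi_A$ be $\chi$ shifted and rescaled to a density on the cube $A$. Consider
\begin{equation}\label{eq:target}
f(y|x)=(1-2\gamma)\psi_{A_0}(y)+\frac\gamma N\sum_{k=1}^N\psi_{A_k}(y)+\gamma\sum_{i\in\Z^{d_x}}\xi(x/\tau-i)\psi_{A_i'}(y).
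\end{equation}
For $\gamma=\eps$, (\ref{eq:cubes}) and Lemma~\ref{lm:ell}(iii), with $h=1$, $\delta_k$ and $\tau$ on the three kinds of cubes, give $I(f)\le C$.

Suppose $H^2\le\eta\gamma$ for a small constant $\eta$. Then $H_x^2\le\eta\gamma$ at some $x$. Lemma~\ref{lm:label}(a) gives $\sum_{k=1}^N|\bar\alpha_k(x)-\gamma/N|\le\gamma/2$, where $\bar\alpha_k(x)$ is the total weight of the components with mean in the dilate of $A_k$. At least half of the $\bar\alpha_k(x)$ are therefore positive, and $m\ge N/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:dict}]
Let $R=T\log(1/\eps)$. For $v\in\Z^d$ with $|v|\le R$, let $h_v$ be the largest power of $1/2$ not exceeding
\[
[\eps w(v)]^{1/\theta}(1+|v|/T)^2.
\]
This quantity is below one for small $\eps$, since $a<q$. Also $h_v\ge h_0\asymp\eps^{1/\theta}$. Compare sums with integrals, split $\R^d$ at the radii $2^jT$ and use $w(2^jy)\ge w(y)$. This gives
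\begin{equation}\label{eq:count}
\sum_{|v|\le R}h_v^{-e}\le CN_e\sum_{j\ge0}2^{jd-2je}\le CN_e,\qquad e\in\{d,D\}.
\end{equation}
Take the union of the families $\mathcal D(v,h_v,\tau_v)$ of Lemma~\ref{lm:local}, with $\tau_v=h_0$ for $\mathcal D_1$ and $\tau_v=h_v$ for $\mathcal D_2$. To each add the functions $\phi(y,0,R)\phi(x,\mu',h_0)$ with $\mu'\in h_0\Z^{d_x}\cap X$. Parts (i) and (ii) follow from (\ref{eq:count}) and the counts in that lemma.

For (iii), write $f=\sum_{v\in\Z^d}g_v$ with $g_v=f\,\xi(y-v)$. By Lemma~\ref{lm:ell}(i) and (ii), $\ell_{g_v}\ge c\,\ell_f\,\xi(y-v)^{1/(1+\theta)}$. Hence $t_v=[\eps w(v)]^{1/\theta}/\ell_{g_v}$ satisfies
\[
\sum_v\int_\Omega g_v\bigl[t_v^\theta+(|v|/T)^q\bigr]dz\le C\eps I(f),
\]
where $w\ell_f^{-\theta}\ge1$ was used. I claim that for each $v$ some nonnegative combination $G_v$ satisfies
\begin{equation}\label{eq:piece}
\mathcal K(g_v,G_v)\le C\int_\Omega g_v\bigl[t_v^\theta+(|v|/T)^q\bigr]dz.
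\end{equation}

For $|v|\le R$, Lemma~\ref{lm:local} gives the bound $C\int g_v\log\{1+t_v^\theta(1+|v|/T)^{2\theta}\}$. The logarithm is at most $4^\theta t_v^\theta$ if $|v|\le T$. Otherwise it is at most $t_v^\theta+2\theta|v|/T$. Both cases give (\ref{eq:piece}).

For $|v|>R$, take $G_v=(\int g_v)\,\phi(y,0,R)\sum_{\mu'}\varphi((x-\mu')/h_0)$. The sum over $\mu'$ lies between $c$ and $C$ on $X$. By (\ref{eq:ell}), $g_v\le2\ell_{g_v}^{-D}\int g_v$. Therefore
\[
\mathcal K(g_v,G_v)\le C\int_\Omega g_v\bigl[1+\log(R/\ell_{g_v})+|v|^2/R^2\bigr]dz.
\]
Here $\log(R/\ell_{g_v})\le C\log(1/\eps)+t_v^\theta/\theta$ and $\log(1/\eps)\le|v|/T$. As $q\ge2$, (\ref{eq:piece}) follows.

The sum $G=\sum_vG_v$ has finite coefficients, and subadditivity gives $\mathcal K(f,G)\le C\eps I(f)$. With $\bar G(x)=\int G\,dy$, the inequality $\log\bar G\le\bar G-1$ shows that $\dKL(f,G/\bar G)\le\mathcal K(f,G)$.
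\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:poly}]
The models built from $\mathcal D_2$ belong to $\M_2$, which gives the upper bound. The lower bound counts sign patterns, in the manner of \citet{Warren68}.

Each unit cube contains an even number of small cubes, so they can be numbered with $\delta_{2k-1}=\delta_{2k}$. Let $N'=\sum_{k\le N/2}\delta_{2k}^{-d_x}\asymp N_D$. For a binary array $\omega=(\omega_{ki})$, with $k\le N/2$ and $i\in\{0,\dots,1/\delta_{2k}\}^{d_x}$, put
\[
\pi_{2k}^\omega(x)=\frac{\eps}{N'\delta_{2k}^{d_x}}\sum_i\omega_{ki}\,\xi(x/\delta_{2k}-i),\qquad\pi_{2k-1}^\omega=\pi_{2k}^{1-\omega}.
\]
These functions sum to $\eps$ on $X$. By Lemma~\ref{lm:ell}(iii) and (\ref{eq:cubes}), the density $f_\omega=(1-\eps)\psi_{A_0}+\sum_k\pi_k^\omega(x)\psi_{A_k}$ has $I(f_\omega)\le C$.

The Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov09} supplies at least $2^{N'/8}$ arrays, any two of which differ in at least $N'/8$ places. Since $\xi\ge3/4$ near zero, each difference contributes at least $c\eps/N'$ to $\int_X\|\pi^\omega-\pi^{\omega'}\|_1dx$. Thus this integral is at least $c_1\eps$ for some constant $c_1>0$.

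Suppose each of these $f_\omega$ has an approximation with $m\le N'$ components and $H^2\le\eta\eps$. By duplicating components, assume there are exactly $m$. For small $\eta$, Lemma~\ref{lm:label}(a) gives $\int_X\|\bar\alpha^\omega-\pi^\omega\|_1dx\le c_1\eps/16$, where the norm runs over $k=1,\dots,N$.

Take a grid in $X$ with mesh $1/\lceil(\eps\tau)^{-1}\rceil$ and a uniform random shift. By Markov's inequality and Fubini's theorem, there is a shift for which at least half of the arrays have grid average of $\|\bar\alpha^\omega-\pi^\omega\|_1$ at most $c_1\eps/8$. The maps $x\mapsto\pi^\omega(x)$ are Lipschitz in $\|\cdot\|_1$ with constant $C\eps/\tau$. So the grid averages of $\|\pi^\omega-\pi^{\omega'}\|_1$ are at least $c_1\eps/2$. For the retained arrays, the grid averages of $\|\bar\alpha^\omega-\bar\alpha^{\omega'}\|_1$ are then at least $c_1\eps/4$.

At each grid point, record the signs of the following quantities:
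\begin{itemize}
\item $Q_j(x)-Q_{j'}(x)-i\eps^2$, for all $j,j'$ and all integers $|i|\le2\eps^{-3}$;
\item the differences between the coordinates of each $\mu_j(x)$ and those of the faces of the dilated small cubes.
\end{itemize}
Two models with the same signs have the same components labeled $1,\dots,N$ and the same largest index $Q_{j^*}$ at every grid point. Their values of $Q_j-Q_{j^*}$ are either within $\eps^2$ of each other or both below $-1/\eps$. Their vectors $\bar\alpha$ therefore differ by at most $C(\eps^2+me^{-1/\eps})=o(\eps)$. Hence the retained arrays have distinct sign patterns.

The recorded quantities are $J\le\eps^{-C}$ affine functions of $P\le Cm$ polynomial coefficients. An arrangement of $J$ hyperplanes in $\R^P$ has at most $\sum_{i\le P}2^i\binom Ji\le(2J+1)^P$ faces. Thus $2^{N'/8-1}\le\eps^{-Cm}$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:lin}]
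The members of $\mathcal D_1$ share one variance in $x$, so the quadratic terms cancel from the mixing probabilities. This gives the upper bound.

For the lower bound take (\ref{eq:target}) and suppose $H^2\le\eta\gamma$. Apply Lemma~\ref{lm:label}(b) to the sets $A_k\times X$, $0\le k\le N$, and the nonempty sets $A_i'\times(B(\tau i,\tau)\cap X)$. Their fourfold dilates are disjoint, because distinct indices in one residue class are at distance at least $8$. The target probabilities are $\pi_k=\gamma/N$ for the small cubes and $\pi_i(x)=\gamma\xi(x/\tau-i)$ for the markers. The lemma assigns labels $l(j)$ that do not depend on $x$, and gives
\begin{equation}\label{eq:Delta}
\int_X\Delta(x)dx\le\zeta^2\gamma,\qquad\Delta=\sum_{l\ne0}|\bar\alpha_l-\pi_l|.
\end{equation}
The constant $\zeta$ can be made as small as desired by the choice of $\eta$.

\emph{Step 1.} Write $\alpha_j=\exp\{Q_j-\Psi\}$, with $Q_j$ affine and $\Psi=\log\sum_k\exp Q_k$ convex. For $\bar x=(x+x')/2$, the ratio
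\[
\rho(x,x')=\frac{\sqrt{\alpha_j(x)\alpha_j(x')}}{\alpha_j(\bar x)}=\exp\Bigl\{\Psi(\bar x)-\frac{\Psi(x)+\Psi(x')}2\Bigr\}\le1
\]
does not depend on $j$. Summing over the components with one label and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\rho(x,x')\,\bar\alpha_l(\bar x)\le\sqrt{\bar\alpha_l(x)\bar\alpha_l(x')}.
\end{equation}

\emph{Step 2.} Let $b_j=\int_X\alpha_j$. Draw $J$ from the components with labels in $\{1,\dots,N\}$, with probabilities proportional to $b_j$. Given $J$, draw $x$ and $x'$ independently from the density $\alpha_J/b_J$ on $X$. The pair $(l(J),x)$ has density proportional to $\bar\alpha_k(x)$. By (\ref{eq:Delta}), its law differs by at most $\zeta^2$, on every event, from the uniform law on $\{1,\dots,N\}\times X$.

For any $g\ge0$,
\begin{equation}\label{eq:mid}
\begin{aligned}
E\Bigl[\frac{g(\bar x)}{\rho(x,x')}\Bigm|J=j\Bigr]
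&=b_j^{-2}\int_X\int_Xg(\bar x)\alpha_j(\bar x)\sqrt{\alpha_j(x)\alpha_j(x')}\,dx\,dx'\\
&\le2^{d_x}E[g(x)\mid J=j].
\end{aligned}
\end{equation}
To see this, change variables from $x'$ to $\bar x$. The integral of $\sqrt{\alpha_j(x)\alpha_j(2\bar x-x)}$ over the $x$ for which both arguments lie in $X$ is at most $b_j$.

The set $\mathcal B=\{\Delta>\zeta\gamma\}$ has measure at most $\zeta$. So each of $x,x'$ lies in $\mathcal B$ with probability at most $2\zeta$. By (\ref{eq:mid}) and $\rho\le1$, $\bar x$ lies in $\mathcal B$ with probability at most $2^{d_x+1}\zeta$. Taking $g=1$ gives $\Pr(\rho<2^{-d_x-2})\le1/4$. Thus, with probability at least $1/2$, none of $x,x',\bar x$ lies in $\mathcal B$ and $\rho\ge2^{-d_x-2}$.

\emph{Step 3.} On this event choose a marker $i$ with $\xi(\bar x/\tau-i)\ge2^{-d_x}$. Then $\bar\alpha_i(\bar x)\ge2^{-d_x-1}\gamma$ and $\bar\alpha_i(x')\le2\gamma$. By (\ref{eq:CS}), $\bar\alpha_i(x)\ge2^{-4d_x-7}\gamma>\zeta\gamma$. Since $x\notin\mathcal B$, it follows that $\pi_i(x)>0$. So $x$ and $\bar x$ both lie in $B(\tau i,\tau)$, and $|x-x'|<4\tau$.

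Hence $\Pr(|x-x'|<4\tau)\ge1/2$. By conditional independence, there are nonrandom points $x_j$ with $\Pr(|x-x_J|<4\tau)\ge1/2$. On this last event $(l(J),x)$ belongs to $\bigcup_j\{l(j)\}\times B(x_j,4\tau)$, a set of uniform measure at most $m(8\tau)^{d_x}/N$. Therefore $1/2\le m(8\tau)^{d_x}/N+\zeta^2$, and $m\ge cN\tau^{-d_x}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:const}]
Take $p\in\Mf$ with $\dKL(f,p)\le\eps$ and $n$ components, $2\le n\le CN_d$. Put $b_j=n^{-1}(1-1/n)^{j-1}$ for $1\le j\le J=\lceil n\log(n/\eps)\rceil$. For each $x$, start from the vector $(\alpha_i(x))_{i\le n}$. At step $j$, subtract $b_j$ from its first largest entry, and call the index of that entry $i_j(x)$. Before this step the entries sum to $nb_j$, so they stay nonnegative. After $J$ steps they sum to at most $\eps/n$. Hence
\[
\sum_{j=1}^Jb_j\,\phi(y,\mu_{i_j(x)},\sigma_{i_j(x)})+\frac\eps n\sum_{i=1}^n\phi(y,\mu_i,\sigma_i)\ge p(y|x).
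\]
The weights on the left are constant and sum to at most $1+\eps$. After normalization, this model has error at most $2\eps$ and $J+n\le CN_d\log(1/\eps)$ components.

Its means and log standard deviations are bounded and measurable. They are therefore almost everywhere limits of uniformly bounded sequences of polynomials on $X$. Along such sequences the log densities are bounded in absolute value by a fixed multiple of $1+|y|^2$. Dominated convergence gives a member of $\Mc$ with error at most $3\eps$.

For the lower bound let $\zeta=\eps^c$, with $c$ so small that $\zeta\ge\max_k\delta_k$ and $\eps\le\zeta^{s+2}$. Put $L=\log(1+1/\zeta)$ and
\[
\gamma(x)=\frac\eps{L(x_1+\zeta)},\qquad f(y|x)=(1-\gamma(x))\psi_{A_0}(y)+\frac{\gamma(x)}N\sum_{k=1}^N\psi_{A_k}(y).
\]
Then $\int_X\gamma=\eps$, $\gamma\le1/2$ and $|\partial^\nu\gamma|\le C\zeta^{-|\nu|}\gamma\le C$ for $|\nu|\le\lceil s\rceil$. Lemma~\ref{lm:ell}(iii) and (\ref{eq:cubes}) give $I(f)\le C$.

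Suppose $H^2\le\eta\eps/2$. The set $\mathcal G=\{x:H_x^2\le\eta\gamma(x)\}$ then has $\int_{\mathcal G}\gamma\ge\eps/2$. For small $\eta$, Lemma~\ref{lm:label}(a) gives $\Delta(x)\le\gamma(x)/4$ on $\mathcal G$. So at least half of the $\bar\alpha_k(x)$ lie between $\gamma(x)/(2N)$ and $2\gamma(x)/N$. Consequently
\[
\sum_j\alpha_j1\{\alpha_j\le2\gamma(x)/N\}\ge\gamma(x)/4,\qquad x\in\mathcal G.
\]
The set $\{x:\gamma(x)\ge N\alpha_j/2\}$ has measure at most $2\eps/(LN\alpha_j)$. Integrating over $\mathcal G$ gives $2m\eps/(LN)\ge\eps/8$, that is, $m\ge NL/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:norets}]
Take $s=\theta=d_0=1$ and $a=q-2$, so that $\kappa_d=\kappa$.

(i) For fixed $x$, (\ref{eq:ell}) with $P=1$ shows that $1/\ell_{f(\cdot|x)}(y)$ is at most a constant times one plus the supremum in (\ref{eq:norets}). Apply Proposition~\ref{prp:dict} with $d_x=0$ to each $f(\cdot|x)$. The same $CN_d$ normals serve for all $x$, and the error at $x$ is at most $C\eps I(f(\cdot|x))$. To obtain measurable weights, enumerate the rational probability vectors and take the first that achieves twice this bound. Integration over $x$ gives $\dKL\le C\eps$.

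(ii) Use a grid of cubes of side $\eps\le r$, shifted so that their faces have probability zero. Let $B_i$ be the cubes of positive probability and $x_i$ their centers. There are at most $C\eps^{-d_x}$ of them. Let $f_i$ and $p_i=\sum_j\alpha_{ij}\phi(\cdot,\mu_j,\sigma_j)$ be the conditional expectations, given $x\in B_i$, of $f(\cdot|x)$ and of the model in (i).

For $x\in B_i$, $\log[f(y|x)/f_i(y)]$ is at most $\sqrt{d_x}\,\eps$ times the supremum in the joint version of (\ref{eq:norets}). By convexity, the average of $\int f_i\log(f_i/p_i)dy$ over the cells is at most the error in (i). So the model that equals $p_i$ on $B_i$ has error at most $C\eps$.

As in Section~4 of \citet{Norets10}, take mixing probabilities proportional to $\alpha_{ij}\exp\{\lambda(2x_i'x-x_i'x_i)\}$, omitting zero terms. For $x$ interior to $B_i$, the total probability of block $i$ is at least $c\eps^{d_x}$ and tends to one as $\lambda\to\infty$. By bounded convergence, the error is at most $C\eps$ for large $\lambda$. The model has at most $C\eps^{-d_x}N_d$ components.

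(iii) Let $x$ be uniform. Fix $0<b<1$, and put $\gamma=\eps^{1+b}$ and $L=\log(1/\eps)$. In (\ref{eq:target}), shift the small and marker cubes by $4Le_1$. Replace $A_0$ by $B(0,L)$, and $\psi_{A_0}$ by the standard normal density conditioned on that cube. The lower bound arguments for Propositions~\ref{prp:free} and~\ref{prp:lin} used only the disjointness of the dilates and the probabilities $\pi_l$. Thus $H^2\le\eta\gamma$ still requires $m\ge cN_d$ and $m\ge c\eps^{-d_x}N_d$, respectively.

Let $g$ be the noncentral part of this target, let $t(y)$ be the density proportional to $(1+\|y\|^2)^{-q-d}$, and set
\[
f^*=(1-2\gamma-\gamma^2)\varphi(y)+\gamma^2t(y)+g(y,x).
\]
This density is positive, smooth and within $O(\gamma^2)$ of the modified target in $L^1$. By the triangle inequality for $H$, the same numbers of components are needed for $\dKL(f^*,p)\le\eta\gamma/4$.

It remains to check the joint version of (\ref{eq:norets}). One has
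\[
\|\nabla\log f^*\|\le C(1+|y|)+\|\nabla g\|/(g+\gamma^2t).
\]
The first term and the moment of order $q$ contribute a constant that does not depend on $b$. The last term vanishes outside the noncentral cubes. On such a cube let $h=\delta_k$ or $h=\tau$, according to its kind. There $g$ is a function satisfying (\ref{eq:flat}) at scale $h$, times a factor that is at most $\eps^{-C}$, while $\gamma^2t\ge\eps^C$. So (\ref{eq:flat}) with a small exponent bounds the last term by $C_bh^{-1}\eps^{-b/2}$. Within distance $r$ of the cube, $w\le CL^{q-2}h/\eps$. All these neighborhoods together have probability at most $3\gamma$. Their contribution is thus at most $C_bL^{q-2}\eps^{b/2}\to0$. Since $b$ is arbitrarily small, (iii) follows.
\end{proof}

\begin{lemma}\label{lm:local}
Let $v\in\Z^d$, let $h\le1$ be a power of $1/2$, and let $0<\tau\le h$. There is a family $\mathcal D(v,h,\tau)$ of at most $Ch^{-d}\tau^{-d_x}$ functions $\phi(y,\mu,\sigma)\phi(x,\mu',\tau)$, with at most $Ch^{-d}$ distinct factors in $y$, that has the following property. For every integrable $g\ge0$ on $\Omega$ that vanishes when $|y-v|>1$, some nonnegative combination $G$ of its members satisfies
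\[
\mathcal K(g,G)\le C\int_\Omega g\log\{1+(h/\ell_g)^\theta\}\,dz.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_g$. Put $\Lambda=2^{D+2}$ and $\rho_k=\Lambda^kh$, and let $k_1$ be the largest $k$ with $\rho_k\le1$. Fix an integer $K>D+2$ with $2^K>4\Lambda^{2s}$. Let $S_k$ be the diagonal matrix with entries $2^{-k}\rho_k$ for $y$ and $\tau$ for $x$. Up to normalizing constants, the family consists of
\[
\varphi(S_k^{-1}(z-\mu)),\qquad0\le k\le k_1,\quad\mu\in2^{-k}S_k\Z^D,\quad|\mu-(v,0)|\le5.
\]
Level $k$ has at most $Ch^{-d}2^{-Ddk}$ factors in $y$ and $C\tau^{-d_x}2^{d_xk}$ factors in $x$. As $Dd>d_x$, the counts follow.

\emph{Step 1: approximations from below.} For $k\le k_1$ and $u\in\rho_k\Z^D\cap\Omega$, let $\xi_{k,u}=\xi((\cdot-u)/\rho_k)$ and $B_{k,u}=B(u,2\rho_k)\cap\Omega$. Since $1/\rho_k$ is an integer, $\sum_u\xi_{k,u}=1$ on $\Omega$. Let $E_{k,u}$ be the error of best uniform approximation of $g$ on $B_{k,u}$ by polynomials of degree less than $s$. Call $(k,u)$ \emph{active} if, on $B_{k,u}$,
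\[
0<\sup g\le4\inf g\qquad\text{and}\qquad4^{k+1}E_{k,u}\le\inf g.
\]
For an active pair, let $Q_{k,u}$ be a best polynomial minus $4^kE_{k,u}$. Then on $B_{k,u}$,
\begin{equation}\label{eq:below}
0\le(4^k-1)E_{k,u}\le g-Q_{k,u}\le(4^k+1)E_{k,u}\le g/2.
\end{equation}
For an inactive pair put $Q_{k,u}=0$. At level $k_1+1$, use the whole lattice $\rho_{k_1+1}\Z^D$ and declare every pair inactive. The function $g^-=\sum_u\xi_{0,u}Q_{0,u}$ satisfies $0\le g^-\le g$. By telescoping,
\begin{equation}\label{eq:tele}
g^-=\sum_{k=0}^{k_1}\sum_{u,u'}\xi_{k,u}\,\xi_{k+1,u'}\,(Q_{k,u}-Q_{k+1,u'})\qquad\text{on }\Omega.
\end{equation}

Consider a term with $\xi_{k,u}\xi_{k+1,u'}\not\equiv0$. Then $B_{k,u}\subset B_{k+1,u'}$, and so $E_{k,u}\le E_{k+1,u'}$. If $(k+1,u')$ is active, $(k,u)$ is active too; in that case put $\lambda=4^kE_{k+1,u'}$. If only $(k,u)$ is active, put $\lambda=\frac12\inf_{B_{k,u}}g$. If neither is, put $\lambda=0$. In all three cases (\ref{eq:below}) gives
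\begin{equation}\label{eq:size}
\lambda\le Q_{k,u}-Q_{k+1,u'}\le\min\{8\lambda,g\}\qquad\text{on }B_{k,u}.
\end{equation}
Call $k$, $u$ and $\lambda$ the level, center and size of the term.

For each inactive $(0,u)$, add an \emph{extra} term $\lambda\xi_{0,u}$, where $\lambda$ is the average of $g$ over $B_{0,u}$. Discard all terms of size zero. Each pair $(k,u)$ carries at most $C$ terms, and every size is at most the average of $g$ over $B_{k,u}$.

\emph{Step 2: passage to normals.} On $\Omega$, each term equals $\lambda U((z-u)/\rho_k)$, where $U$ is smooth on $\R^D$, vanishes outside $B(0,1)$ and satisfies (\ref{eq:flat}) with uniform constants. Indeed, by (\ref{eq:size}) the polynomial $(Q_{k,u}-Q_{k+1,u'})/\lambda$ has bounded coefficients in the variable $(z-u)/\rho_k$. To keep it positive outside $\Omega$, compose it with a fixed smooth map from $\R$ to $[1/2,9]$ that is the identity on $[1,8]$.

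Apply Lemma~\ref{lm:gauss} to each term, with $n=2^k$ and $S=S_k/\rho_k$, and let $G$ be the sum of the results. Every center has $|u-(v,0)|\le3$, so only members of the family are used. On $\Omega$,
\begin{equation}\label{eq:G}
0\le G-g^-\le\Sigma:=C\sum_{\text{terms}}\lambda\,2^{-kK}e^{-|z-u|/\rho_k},\qquad
G\ge c\,g\min\{1,\ell/h\}^D.
\end{equation}
For the last inequality, consider $u$ with $\xi_{0,u}(z)>0$. If $(0,u)$ is active, then $Q_{0,u}(z)\ge g(z)/2$. If not, the extra term has size at least $c\,g(z)\min\{1,\ell(z)/h\}^D$, because $g\ge g(z)/2$ on $B(z,\ell(z))\cap\Omega$.

\emph{Step 3: near terms.} Fix $c_0>0$ with $(8\Lambda c_0)^s\le1/8$. Say that $(k,u)$ is \emph{near} $z$ if $\delta:=\rho_k+|z-u|\le c_0\ell(z)$. In that case $k<k_1$, and $B_{k+1,u'}\subset B(z,4\Lambda\delta)\subset B(z,\ell(z)/2)$. By (\ref{eq:ell}) with $\rho=\ell(z)/2$, $g$ lies between $g(z)/2$ and $2g(z)$ on $B_{k+1,u'}$, and
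\begin{equation}\label{eq:E}
E_{k,u}\le E_{k+1,u'}\le g(z)\,(8\Lambda\delta/\ell(z))^s.
\end{equation}
In particular, a near pair $(0,u)$ is active and carries no extra term.

If $(k+1,u')$ is active, then $\lambda=4^kE_{k+1,u'}$. If it is inactive, then $4^{k+2}E_{k+1,u'}>g(z)/2\ge\lambda/4$. Either way $\lambda\le C4^kg(z)(\delta/\ell(z))^s$. Summing first over $u$ and then over $k$, the part $\Sigma_1(z)$ of $\Sigma(z)$ that comes from near pairs satisfies
\begin{equation}\label{eq:near}
\Sigma_1\le Cg\,(h/\ell)^s\sum_k(4\Lambda^s2^{-K})^k\le Cg\,(h/\ell)^s.
\end{equation}
Also, $\Sigma_1=0$ unless $h\le c_0\ell$.

\emph{Step 4: the other terms.} Let $\Sigma_2=\Sigma-\Sigma_1$. Bound each size by the average of $g$ over $B_{k,u}$, and use the bounded overlap of these sets. With $\delta'=3(\rho_k+|z-z'|)/c_0$, this gives
\[
\int_\Omega\Sigma_2\le C\sum_k2^{-kK}\int_\Omega\int_\Omega g(z')\,1\{\ell(z)\le\delta'\}\,\rho_k^{-D}e^{-|z-z'|/\rho_k}\,dz\,dz'.
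\]
If $\ell(z')>\delta'$, then $g(z')\le2g(z)$. Hence
\[
g(z')1\{\ell(z)\le\delta'\}\le g(z')1\{\ell(z')\le\delta'\}+2g(z)1\{\ell(z)\le\delta'\}.
\]
Since $\delta'\ge h$, one has $1\{\ell\le\delta'\}\le(\delta'/h)^\theta\min\{1,h/\ell\}^\theta$. Integrating out the other variable yields
\begin{equation}\label{eq:far}
\int_\Omega\Sigma_2\le C\sum_k(\Lambda^\theta2^{-K})^k\int_\Omega g\min\{1,h/\ell\}^\theta\le C\int_\Omega g\min\{1,h/\ell\}^\theta.
\end{equation}

\emph{Step 5.} Where $2h\le c_0\ell(z)$, every $(0,u)$ with $\xi_{0,u}(z)>0$ is near $z$. By (\ref{eq:below}), (\ref{eq:E}) and (\ref{eq:near}), $G'=\min\{G,g^-+\Sigma_1\}$ then satisfies $G'\ge g/2$ and $|G'-g|\le Cg(h/\ell)^s$. So (\ref{eq:Phi}) gives
\[
\Phi(g,G)\le Cg\,(h/\ell)^{2s}+\Sigma_2.
\]
Elsewhere, (\ref{eq:G}) and $\Sigma_1\le Cg$ give
\[
\Phi(g,G)\le g\log^+(g/G)+G\le Cg\{1+\log^+(h/\ell)\}+\Sigma_2.
\]
The lemma follows from these two bounds, (\ref{eq:far}) and $\theta\le2s$.
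\end{proof}

The next lemma corrects the smoothing bias by derivatives, as in \citet{Kruijer10} and \citet{Shen13}.

\begin{lemma}\label{lm:gauss}
Let $U$ be smooth on $\R^D$, vanish outside $B(0,1)$ and satisfy (\ref{eq:flat}). Let $K>D+2$ and $n\ge1$ be integers, and let $S$ be diagonal with entries in $(0,1/n]$. Let $\mu$ range over the points with $|\mu|\le2$ in any translate of $n^{-1}S\Z^D$. Then some nonnegative combination $\tilde U$ of the $\varphi(S^{-1}(z-\mu))$ satisfies
\[
U(z)\le\tilde U(z)\le U(z)+Cn^{-K}e^{-|z|}\qquad\text{for all }z.
\]
The constant depends only on $D$, $K$ and the constants in (\ref{eq:flat}).
\end{lemma}

\begin{proof}
Take derivatives and convolutions in the coordinates $S^{-1}z$. In these coordinates $|\partial^\nu U|\le Cn^{-|\nu|}U^{1-2/K}$ for $|\nu|\le2K$. Let $\mathcal T=\sum_{2i<K}(-\nabla^2/2)^i/i!$. Young's inequality gives
\[
|\mathcal TU-U|\le Cn^{-2}U^{1-2/K}\le U+Cn^{-K},
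\]
so $\mathcal TU\ge-Cn^{-K}$.

The Fourier transform of $\mathcal T\varphi$ is $1+O(\|\omega\|^K)$ at the origin. So $\mathcal T\varphi$ has integral one and vanishing moments of orders $1,\dots,K-1$. By Taylor's formula, $\varphi*\mathcal TU=(\mathcal T\varphi)*U$ is uniformly within $Cn^{-K}$ of $U$.

The integrand of $\varphi*\mathcal TU$ is smooth and compactly supported, and its derivatives of order $K$ have bounded $L^1$ norms. By Poisson summation, its Riemann sum on a lattice of mesh $1/n$ differs from the integral by at most $C\sum_{i\in\Z^D\setminus\{0\}}|ni|^{-K}$. Thus
\[
\Bigl|n^{-D}\sum_\mu\mathcal TU(\mu)\,\varphi(S^{-1}(z-\mu))-U(z)\Bigr|\le Cn^{-K}.
\]
Define $\tilde U=n^{-D}\sum_\mu[\mathcal TU(\mu)+C_1n^{-K}]\,\varphi(S^{-1}(z-\mu))$. The sum $n^{-D}\sum_\mu\varphi(S^{-1}(z-\mu))$ is at most $C$ everywhere and at least $c$ on $B(0,1)$. For a large constant $C_1$, the coefficients are therefore nonnegative and $U\le\tilde U\le U+Cn^{-K}$. For $|z|\ge3$ one has $|S^{-1}(z-\mu)|\ge n|z|/3$, so $\tilde U(z)\le C\exp\{-cn^2|z|^2\}\le Cn^{-K}e^{-|z|}$.
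\end{proof}

\begin{lemma}\label{lm:ell}
Let $0<h\le1$, and let the derivative bounds below hold for $1\le|\nu|\le\lceil s\rceil$.
\begin{enumerate}
\item[(i)] $\ell_{g_1g_2}\ge c\min\{\ell_{g_1},\ell_{g_2}\}$.
\item[(ii)] Let $g\ge0$ be smooth on $\Omega$ with $|\partial^\nu g|\le Ch^{-|\nu|}g^{1-\eta}$. Suppose that either $\eta=0$, or $0<\eta<1$ and $g\le C$. Then $\ell_g\ge chg^\eta$ wherever $g>0$.
\item[(iii)] Let $A$ be a cube of radius at least $h$, and let $f=b(x)U(x)\psi_A(y)$ on $A\times X$. Suppose $b>0$, $|\partial^\nu b|\le Ch^{-|\nu|}b$, and $U$ is the sum of some or all of the $\xi(x/h-i)$. Then $\int_{A\times X}f\ell_f^{-\theta}\le Ch^{-\theta}\int_Xb$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho$ qualify in (\ref{eq:ell}) for both functions, and put $t=|z'-z|/\rho$. The two polynomials equal one at $z$ and are bounded by $3$ on $B(z,\rho)\cap\Omega$. So their coefficients in the variable $(z'-z)/\rho$ are bounded. The product of the two ratios in (\ref{eq:ell}) is therefore within $Ct^{\min\{s,1\}}$ of one. It is also within $Ct^s$ of the part of degree less than $s$ of the product of the polynomials. Hence $c\rho$ qualifies for $g_1g_2$.

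(ii) The function $g^\eta$, or $\log g$ if $\eta=0$, is Lipschitz with constant $C/h$. This gives the first condition in (\ref{eq:ell}) for $\rho=chg(z)^\eta$ and small $c$. On that cube, the Taylor remainder of $g/g(z)$ of order $\lceil s\rceil$ is at most $C(c|z'-z|/\rho)^{\lceil s\rceil}$, which gives the second.

(iii) Let $g=\mathrm{vol}(A)\,U\psi_A$ and $\eta=1/(1+\theta)$. By (\ref{eq:flat}), (i) and (ii), $\ell_{bg}\ge chg^\eta$. Any cube that qualifies for $bg$ meets $\Omega$ only in $\{g>0\}$, where $f=bg/\mathrm{vol}(A)$. So $\ell_f\ge chg^\eta$ on $A\times X$, and $f\ell_f^{-\theta}\le Ch^{-\theta}b/\mathrm{vol}(A)$ there.
\end{proof}

\begin{lemma}\label{lm:label}
Let $S_l=\{z\in\Omega:|z-z_l|_l<1\}$ be finitely many sets, one of them indexed by $0$, where the $|\cdot|_l$ are seminorms. Suppose the dilates $S_l^*=\{z\in\Omega:|z-z_l|_l<4\}$ are disjoint and $f$ vanishes outside $\bigcup_lS_l$. Put $\pi_l(x)=\int1_{S_l}f\,dy$. Let $p=\sum_jg_j$, where $g_j$ is $\alpha_j(x)$ times a normal density in $y$ with mean $\mu_j(x)$ and any covariance matrix. Label the components in either of two settings.
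\begin{enumerate}
\item[(a)] The seminorms depend only on $y$. Component $j$ has label $l$ at $x$ if $(\mu_j(x),x)\in S_l^*$.
\item[(b)] The $\alpha_j$ are logit with linear indices, the means are affine and the covariances are constant. Component $j$ has label $l$, for all $x$, if a chosen maximizer of $g_j$ over $\Omega$ lies in $S_l^*$.
\end{enumerate}
Some components may have no label. Let $\bar\alpha_l(x)$ be the sum of the $\alpha_j(x)$ with label $l$. Then
\[
\Delta(x):=\sum_{l\ne0}|\bar\alpha_l(x)-\pi_l(x)|\le e(x)+2H_x\sqrt{1-\pi_0(x)},
\]
where $e(x)\le CH_x^2$ in case (a) and $\int_Xe\le CH^2$ in case (b). In both cases, if $H^2\le\eta\gamma$ with $\eta\le1$ and $\int_X(1-\pi_0)\le2\gamma$, then $\int_X\Delta\le C\sqrt\eta\,\gamma$.
\end{lemma}

\begin{proof}
Consider (b). Each $g_j$ is log-concave on the convex set $\Omega$. It has a maximizer $z^*$ because $X$ is compact. Suppose $z^*\notin S_l^*$. Put $t=2/|z^*-z_l|_l\le1/2$ and map $z$ to $(1-t)z+tz^*$. This map does not decrease $g_j$, and its Jacobian is at least $2^{-D}$. It sends $S_l$ into $\{z\in\Omega:1<|z-z_l|_l<3\}$. Hence
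\[
\int_{S_l}g_j\le2^D\int_{S_l^*\setminus S_l}g_j.
\]
The sets $S_l^*\setminus S_l$ are disjoint subsets of $O=\Omega\setminus\bigcup_lS_l$. Let $S(j)$ be the set $S_l$ whose label component $j$ carries, or the empty set if it has none. Put $r(x)=\sum_j\int(1-1_{S(j)})g_j\,dy$. Since $f=0$ on $O$,
\[
\int_Xr\le(1+2^D)\int_Op\le(1+2^D)H^2.
\]
In case (a), the same argument in $\R^d$ at a fixed $x$ gives $r(x)\le(1+2^d)H_x^2$.

With $p_l(x)=\int1_{S_l}p\,dy$, one has $\sum_l|\bar\alpha_l-p_l|\le2r$. The inequality $|p-f|\le(\sqrt p-\sqrt f)^2+2\sqrt f\,|\sqrt p-\sqrt f|$ gives $\sum_{l\ne0}|p_l-\pi_l|\le H_x^2+2H_x\sqrt{1-\pi_0}$. Take $e=2r+H_x^2$. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
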